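# A SHORT PROOF THAT INDEFINITE COPOSITIVE MATRICES WITH EXACTLY ONE POSITIVE EIGENVALUE ARE NONNEGATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jargalsaikhan proved that three properties coincide for an indefinite real symmetric matrix with exactly one positive eigenvalue: being copositive, being entrywise nonnegative, and having both a nonnegative diagonal and the Perron-Frobenius property. This paper gives a short, self-contained proof. The two substantial implications follow from a single argument, which uses only the spectral theorem and a positive root of a quadratic polynomial.

**Key words.** Copositive matrices, Nonnegative matrices, Perron-Frobenius property.

**AMS subject classifications.** 15B48, 15A63.

## 1. Introduction.

Write $\mathcal S$ for the real symmetric matrices of order $n$. A matrix $A\in\mathcal S$ has the quadratic form

$$q(x):=x^TAx$$

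and eigenvalues $\lambda_1\le\cdots\le\lambda_n$, counted with multiplicity. It is *indefinite* if $\lambda_1<0<\lambda_n$. It is *copositive* if $q\ge0$ on the nonnegative orthant $\mathbb R^n_+$, and *strictly copositive* if $q>0$ on $\mathbb R^n_+\setminus\{0\}$. The closed cone of copositive matrices is denoted by $\mathcal C$. Deciding membership in $\mathcal C$ is co-NP-complete [7], so classes of matrices with a simple test are of interest.

**Definition 1.1.** A matrix $A\in\mathcal S$ has the *Perron-Frobenius property* if $\lambda_n$ has an eigenvector in $\mathbb R^n_+$.

Jargalsaikhan [5, Theorem 2.3] characterized the indefinite copositive matrices with exactly one positive eigenvalue; the statement is Theorem 2.2 below. The proof in [5] has four ingredients:

- a theorem of Johnson and Reams [6, Theorem 11], which gives these matrices the Perron-Frobenius property;
- the convexity of the two halves of the cone $\{x\mid q(x)\ge0\}$;
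- a Cauchy-Schwarz estimate on the rows of an eigenvector matrix;
- the Perron-Frobenius theorem.

A second route from copositivity to nonnegativity is provided by Blekherman and Dey [1, Lemma 3.1]. They show that if $A$ has exactly one positive eigenvalue and $q>0$ on the interior of a proper convex cone, then $x^TAy\ge0$ for all $x,y$ in that cone. Their proof uses the convexity of a hyperbolicity cone and a description of its dual.

We replace the first three ingredients by one observation, Proposition 2.1, and verify directly the easy symmetric case of the fourth. In particular, copositivity leads straight to nonnegativity, without the Perron-Frobenius property as an intermediate step and without any convexity or duality of cones.

The elementary ideas involved are classical. Proposition 2.1 rests on the principle from Lorentzian geometry that two timelike vectors are never orthogonal, see [8, Chapter 5]. We also reprove the fact, going back to Diananda [4], that a copositive form vanishing at a strictly positive vector is positive semidefinite. The contribution of this paper is to combine these ideas into one argument that serves for both substantial implications.

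Below, $e^1,\dots,e^n$ are the unit vectors and $e$ is the all-ones vector. We use two facts, both immediate on expanding $x$ in an orthonormal basis of eigenvectors:

(S1) If $A$ has exactly one positive eigenvalue, with eigenvector $v$, then $q(x)\le0$ whenever $v^Tx=0$.

(S2) If $\|x\|=1$ and $q(x)\ge\lambda_n$, then $Ax=\lambda_nx$.

## 2. Copositive matrices with exactly one positive eigenvalue.

The idea is to move two unit vectors in a common direction $z$. If the corresponding entry of $A$ is negative, they become $A$-orthogonal along the way.

**Proposition 2.1.** *Let $A\in\mathcal S$ have exactly one positive eigenvalue. Suppose that some $z\in\mathbb R^n$ satisfies*

$$q(z)>0\qquad\text{and}\qquad q(e^i+tz)>0\quad\text{for all } i \text{ and all } t>0. \tag{2.1}$$

*Then $A$ is nonnegative.*

*Proof.* Suppose that $A_{ij}<0$, and put $x=e^i+tz$ and $y=e^j+tz$. Then $x^TAy$ is a quadratic polynomial in $t$ with constant term $A_{ij}<0$ and leading coefficient $q(z)>0$, so it has a root $t>0$. For this $t$,

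$$q(\alpha x+\beta y)=\alpha^2q(x)+\beta^2q(y)>0\quad\text{for all }(\alpha,\beta)\ne(0,0).$$

But the single linear equation $v^T(\alpha x+\beta y)=0$, with $v$ as in (S1), has a solution $(\alpha,\beta)\ne(0,0)$. This contradicts (S1). $\square$

The theorem follows from two choices of $z$.

**Theorem 2.2** (Jargalsaikhan [5, Theorem 2.3]). *For an indefinite matrix $A\in\mathcal S$ with exactly one positive eigenvalue, the following statements are equivalent:*

*(a) $A$ has the Perron-Frobenius property and a nonnegative diagonal;*

*(b) $A$ is nonnegative;*

*(c) $A$ is copositive.*

*Proof.* (c) ⇒ (b). Let $x$ have strictly positive entries. Since $A$ is indefinite, there is a $w$ with $q(w)<0$, and we may scale it so that $x\pm w\in\mathbb R^n_+$. Then

$$2q(x)=q(x+w)+q(x-w)-2q(w)>0.$$

The vectors $e$ and $e^i+te$ with $t>0$ have strictly positive entries, so Proposition 2.1 applies with $z=e$.

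(a) ⇒ (b). Let $z\in\mathbb R^n_+$ be a unit eigenvector for $\lambda_n$. Then $q(z)=\lambda_n>0$, and

$$q(e^i+tz)=A_{ii}+2t\lambda_nz_i+t^2\lambda_n>0\quad\text{for all } t>0,$$

so Proposition 2.1 applies again.

(b) ⇒ (c) is clear.

(b) ⇒ (a). Let $v$ be a unit eigenvector for $\lambda_n$, and let $|v|$ be its entrywise absolute value. As $A$ is nonnegative, $q(|v|)\ge q(v)=\lambda_n$. By (S2), $|v|$ is an eigenvector for $\lambda_n$. The diagonal is nonnegative by (b). $\square$

The description of the boundary in [5, Corollary 2.4] is a direct consequence.

**Corollary 2.3.** *An indefinite matrix $A\in\mathcal S$ with exactly one positive eigenvalue lies on the boundary of $\mathcal C$ if and only if it is nonnegative and has a zero diagonal entry.*

*Proof.* The boundary of $\mathcal C$ consists of the copositive matrices that are not strictly copositive. By Theorem 2.2, $A$ is copositive exactly when it is nonnegative. In that case $q(x)\ge\sum_iA_{ii}x_i^2$ on $\mathbb R^n_+$ and $q(e^i)=A_{ii}$. Hence strict copositivity fails exactly when some $A_{ii}=0$. $\square$

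**Example 2.4.** Both spectral assumptions in Theorem 2.2 are needed. Let

$$B=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad E=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

The matrix $B$, which also appears in [5] and [6], is copositive with eigenvalues $0,2$. The direct sum $B\oplus E$ is copositive with eigenvalues $-1,0,1,2$. Neither is nonnegative. For $B$, condition (2.1) fails at $z=e$. For $B\oplus E$, that condition holds, but (S1) is no longer available.

## 3. Copositive matrices with exactly one negative eigenvalue.

For completeness, we include the companion test [5, Theorem 3.2]. It is independent of Section 2. The argument is that of [5], written in the original coordinates, and we claim no novelty for it.

Let $A$ have exactly one negative eigenvalue, and let $u$ be an eigenvector for $\lambda_1$ of length $\sqrt{|\lambda_1|}$. Define

$$\Delta:=\{x\in\mathbb R^n_+\mid e^Tx=1\},\qquad K^\pm:=\{x\in\mathbb R^n\mid \pm u^Tx\ge0,\ q(x)\le0\}.$$

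**Theorem 3.1** (Jargalsaikhan [5, Theorem 3.2]). *Let $A\in\mathcal S$ be indefinite with exactly one negative eigenvalue. Then the two problems*

$$\inf\{\|x-y\|^2\mid x\in\Delta,\ y\in K^\pm\} \tag{3.1}$$

*are convex, and $A$ is strictly copositive if and only if both have a positive optimal value.*

*Proof.* The matrix $P:=A+uu^T$ is positive semidefinite, and $q(x)=\|P^{1/2}x\|^2-(u^Tx)^2$. Hence the sets

$$K^\pm=\{x\mid \|P^{1/2}x\|\le\pm u^Tx\}$$

are closed and convex. Their union is $\{x\mid q(x)\le0\}$, so $A$ is strictly copositive exactly when $\Delta$ meets neither of them. Since $\Delta$ is compact, this means that it has positive distance from both. $\square$

Passing to an orthonormal basis of eigenvectors turns (3.1) into the problems (3.5) of [5]. Cui, Chang, Hong and Pang [3, Section 5.2] give a test by linearly constrained convex quadratic programs. Chen and Xia [2, Lemma 2] give an exact polynomial-time test for rational matrices with at most one negative eigenvalue.

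## 4. Conclusion.

For an indefinite symmetric matrix with exactly one positive eigenvalue, copositivity and the Perron-Frobenius condition with nonnegative diagonal force nonnegativity for the same reason. Each supplies a direction $z$ satisfying (2.1): the all-ones vector in the first case, and a nonnegative eigenvector in the second. A negative entry would then produce a plane on which the quadratic form is positive definite, and this requires two positive eigenvalues.
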